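# A SHORT EXISTENCE PROOF FOR TRAFFIC EQUILIBRIA WITH CONTINUOUS DELAYS AND BOUNDED CONTINUOUS DEMANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aashtiani and Magnanti proved that a finite transportation network has an equilibrium whenever its path delays are positive and continuous and its demands are nonnegative, continuous, and bounded. Each delay may depend on all path flows, and each demand on all origin-destination travel times. We give a shorter proof of this theorem, which requires the delays only to be nonnegative and continuous.

The proof adds the excess delay of a path to the excess flow of its origin-destination pair. The sum defines a complementarity problem in the path flows alone, and the standard fixed point map of that problem sends a cube into itself. Brouwer's theorem therefore applies at once, with no truncation at the upper faces and no boundary cases. We also recover the three companion existence theorems of Aashtiani and Magnanti under their original hypotheses.

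## 1. Introduction

In many networks, flows determine prices and prices in turn determine flows. Road traffic is a familiar example. Congestion sets the travel times, while the travel times govern both the number of trips and the routes taken. A model of such a system can make predictions only if some flow pattern reproduces itself under this feedback.

When the interactions are sufficiently symmetric, such a pattern can be found by minimizing a potential function. In general there is no potential, and existence rests on a fixed point theorem. The work then lies in finding a continuous map that preserves a compact convex set and whose fixed points are all equilibria. Elastic demand complicates the search, because the total flow is itself unknown.

In this paper, we exhibit such a map for the general model of Aashtiani and Magnanti [1]. It assigns to each path

> *the demand that the other paths of its origin-destination pair leave unserved, minus the amount by which the path is slower than the fastest one,*

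or zero if this quantity is negative. The value never exceeds the demand, so a bound on demand gives an invariant cube. This observation yields the main theorem of [1], their Theorem 5.4: an equilibrium exists if the delays are positive and continuous and the demands are nonnegative, continuous, and bounded.

After reviewing earlier work and stating the model, we give the entire proof in Proposition 4.1 and Theorem 5.1. Its only outside ingredient is Brouwer's theorem. The remainder of Section 5 treats the variants in [1], and Section 6 shows that the existence theorem in turn implies Brouwer's. We do not consider uniqueness or computation.

## 2. Background

The equilibrium principle for road traffic is due to Wardrop [15]. Beckmann, McGuire and Winsten [3] expressed it through an optimization problem when delays and demands are separable. For fixed demands and interacting links, Braess and Koch [5] and Smith [12] obtained existence from Brouwer's theorem. Colombo, Giuzzi and Marcellini [8] give a recent treatment of several populations with continuous costs. Asmuth [2] used a constructive fixed point method for an additive model with elastic demand and point-to-set data; we do not treat point-to-set data here.

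The closest earlier work is the proof in [1]. It works with flows and travel times jointly, and proceeds as follows.

1) Recast the model as a complementarity problem, using positivity of the delays to justify the change.
2) Choose a bound for the flows, and then a second bound for the times.
3) Truncate the standard fixed point map at both bounds, and apply Brouwer's theorem.
4) Show that no fixed point has a time at its upper bound.
5) Show that truncating the flows creates no false fixed point.

Our proof replaces step 1 by an equally short reformulation. It needs only the first bound in step 2, and has no counterpart to the truncations or to steps 4 and 5.

Two other approaches rely on heavier tools. Facchinei and Pang [9, Chapter 2] treat traffic equilibrium within the general existence theory for variational inequalities and complementarity problems. Alternatively, one can associate with each flow the set of all loadings of the demand onto its shortest paths. One then checks that this correspondence has nonempty convex values and a closed graph, and invokes Kakutani's theorem [10]. Boyles, Lownes and Unnikrishnan [4, Chapter 5] present this argument for fixed demand, and Cantarella [7] develops fixed point formulations for elastic demand. The argument is brief, but it leaves the discontinuity of route choice to Kakutani's theorem, which is usually derived from Brouwer's by approximation and passage to a limit. Our map is single-valued and continuous from the start.

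Several of our ingredients are borrowed. The map $x\mapsto[x-G(x)]^+$ is the standard way to turn a complementarity problem into a fixed point problem [13], and is the one used in [1]. Evaluating demand at the shortest path times is customary in fixed point formulations of traffic assignment. Explicit maps that compare each alternative with a benchmark go back to Nash [11]. What we have not seen before is the choice (4.1) of $G$, which makes the standard map preserve a cube.

## 3. Traffic Equilibrium Model

Let $I$ be a finite set of origin-destination (O-D) pairs. Each $i\in I$ has a finite nonempty set $P_i$ of available paths. (The assumption of strong connectivity in [1] serves only to make these sets nonempty.) Paths are labeled by their O-D pairs, so the sets $P_i$ are disjoint; their union is $P$. We write

- $h=(h_p)\in\mathbb R_+^P$ for the path flows,
- $u=(u_i)\in\mathbb R_+^I$ for the O-D travel times,
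- $T_p(h)$ for the delay on path $p$,
- $D_i(u)$ for the demand of pair $i$,
- $F_i(h)=\sum_{p\in P_i}h_p$ for the total flow of pair $i$.

An *equilibrium* is a pair $(h,u)$ that satisfies, for all $i\in I$ and $p\in P_i$,

$$
\begin{aligned}
h_p\,(T_p(h)-u_i)&=0, &&\qquad\text{(3.1a)}\\
T_p(h)-u_i&\ge 0, &&\qquad\text{(3.1b)}\\
F_i(h)-D_i(u)&=0, &&\qquad\text{(3.1c)}\\
h\ge0,\quad u&\ge0. &&\qquad\text{(3.1d)}
\end{aligned}
$$

Thus only fastest paths carry flow, and every demand is met. This is system (3.1) of [1]. The model is *additive* if $T_p(h)=\sum_{a\in p}t_a^i(h)$ for $p\in P_i$, where $t_a^i$ is the delay on arc $a$ for pair $i$.

## 4. Equivalent Complementarity Problem in Path Flows

Let $m(h)$ be the vector of shortest path times, $m_i(h)=\min_{p\in P_i}T_p(h)$. For $p\in P_i$, put

$$
G_p(h)=\underbrace{T_p(h)-m_i(h)}_{\text{excess delay}}\;+\;\underbrace{F_i(h)-D_i(m(h))}_{\text{excess flow}}, \tag{4.1}
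$$

and consider the problem

$$
h_p\ge0,\qquad G_p(h)\ge0,\qquad h_p\,G_p(h)=0\qquad\text{for all }p\in P. \tag{4.2}
$$

At a solution the two terms of (4.1) cannot offset each other, because the first vanishes on a fastest path and the second is common to all paths of the pair.

**PROPOSITION 4.1:** *Suppose that all delays $T_p$ and demands $D_i$ are nonnegative. Then $h\in\mathbb R_+^P$ solves (4.2) if and only if $(h,m(h))$ is an equilibrium.*

**PROOF:** With $u=m(h)$, conditions (3.1b) and (3.1d) are automatic. Fix $i$ and write $G_p(h)=a_p+b$, where $a_p\ge0$ is the excess delay and $b$ is the excess flow.

Suppose that $h$ solves (4.2). A fastest path has $a_p=0$, so $b\ge0$. Hence both terms of $h_pa_p+h_pb=0$ are nonnegative, and both vanish. The equation $h_pa_p=0$ is (3.1a). If $b>0$, then $h_p=0$ for every $p\in P_i$, which gives the contradiction $b=-D_i(m(h))\le0$. Thus $b=0$, which is (3.1c).

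Conversely, $b=0$ and $h_pa_p=0$ give (4.2). □

## 5. Existence

We use Brouwer's theorem [6] in the following form: *a continuous map of a finite product of nonempty compact intervals into itself has a fixed point.* We write $[y]^+=\max\{0,y\}$.

**THEOREM 5.1:** (Existence) *Suppose that every $T_p:\mathbb R_+^P\to\mathbb R_+$ is continuous, and that every $D_i:\mathbb R_+^I\to\mathbb R_+$ is continuous and bounded. Then the system (3.1) has a solution.*

**PROOF:** Let $K\ge0$ bound all the demands, and define $\phi_p(h)=[h_p-G_p(h)]^+$. The map $\phi$ is continuous, since a minimum or maximum of finitely many continuous functions is continuous. For $h\ge0$ and $p\in P_i$,

$$
h_p-G_p(h)=D_i(m(h))-\sum_{q\in P_i\setminus\{p\}}h_q-\bigl(T_p(h)-m_i(h)\bigr)\le K. \tag{5.1}
$$

So $\phi$ maps $[0,K]^P$ into itself and has a fixed point $h$. The equation $h_p=[h_p-G_p(h)]^+$ says that $\min\{h_p,G_p(h)\}=0$, which is (4.2). By Proposition 4.1, $(h,m(h))$ is an equilibrium. □

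Theorem 5.1 contains Theorem 5.4 of [1], which assumes in addition that the delays are positive. This completes the proof of the main theorem.

We turn to the other existence results of [1]. The next two corollaries contain Theorems 5.5 and 5.6 of that paper, respectively.

**COROLLARY 5.1:** (Additive model) *Suppose that the arc delays $t_a^i$ are nonnegative and continuous, and that the demands are nonnegative, continuous, and bounded. Then the additive model has an equilibrium.*

**PROOF:** Each $T_p$ is a finite sum of nonnegative continuous functions, so Theorem 5.1 applies. □

**COROLLARY 5.2:** (Demand unbounded near zero) *Let $\epsilon\ge0$. Suppose that every $T_p$ is continuous with $T_p\ge\epsilon$, and that every $D_i$ is nonnegative, continuous, and bounded on $U=\{u: u_i\ge\epsilon\text{ for all }i\}$. Then (3.1) has a solution.*

**PROOF:** The proofs of Proposition 4.1 and Theorem 5.1 evaluate the demands only at points $m(h)$, and these lie in $U$. □

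Finally, Theorem 5.3 of [1] allows the demands to take negative values. Since (3.1c) may then be impossible to satisfy, it is replaced by

$$
F_i(h)-D_i(u)\ge0,\qquad u_i\,\bigl(F_i(h)-D_i(u)\bigr)=0. \tag{5.2}
$$

In [1] that result is a step toward the main theorem. Here it is an optional extension. We retain $u$ as a variable, because an unused O-D pair may now need $u_i<m_i(h)$.

**THEOREM 5.2:** (Demand of either sign) *Suppose that every $T_p:\mathbb R_+^P\to\mathbb R_+$ is continuous, and that every $D_i:\mathbb R_+^I\to\mathbb R$ is continuous and bounded above. Then some $(h,u)$ satisfies (3.1a), (3.1b), (3.1d), and (5.2).*

**PROOF:** Let $K\ge0$ be an upper bound for the demands, and let $M$ bound the delays on $[0,K]^P$. For $i\in I$ and $p\in P_i$, define

$$
\begin{aligned}
\phi_p(h,u)&=\bigl[\,h_p-(T_p(h)-m_i(h))-(F_i(h)-[D_i(u)]^+)\,\bigr]^+,\\
\psi_i(h,u)&=\min\{m_i(h),\,[u_i+D_i(u)]^+\}.
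\end{aligned}
$$

As in (5.1), $0\le\phi_p\le K$. Also $0\le\psi_i\le m_i(h)$. Hence the continuous map $(\phi,\psi)$ sends $[0,K]^P\times[0,M]^I$ into itself and has a fixed point $(h,u)$.

This $h$ solves (4.2) for the constant demands $[D_i(u)]^+$, so Proposition 4.1 gives

$$
h_p\,(T_p(h)-m_i(h))=0,\qquad F_i(h)=[D_i(u)]^+.
$$

Since $0\le u_i\le m_i(h)$, all the required inequalities hold. It remains to check the two products.

If $D_i(u)>0$, then $F_i(h)=D_i(u)$, and $u_i=\psi_i(h,u)$ forces $u_i=m_i(h)$. Both products vanish.

If $D_i(u)\le0$, then $F_i(h)=0$, so $h_p=0$ on $P_i$ and (3.1a) holds. Moreover, $u_i\le[u_i+D_i(u)]^+$ forces $u_i=0$ or $D_i(u)=0$, which gives (5.2). □

## 6. Equivalence with Brouwer's Theorem

One might hope to dispense with Brouwer's theorem as well. The following observation, an analogue of Uzawa's [14] for exchange economies, shows that any proof of the existence theorem also proves Brouwer's.

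**PROPOSITION 6.1:** *Theorem 5.1, even when restricted to positive delays, implies that every continuous map $f:[0,1]^n\to[0,1]^n$ has a fixed point.*

**PROOF:** Choose $n$ arcs of a directed cycle of length $n+1$, and make each the only available path of its own O-D pair. Let

$$
T_i(h)=1+h_i,\qquad r_i(u)=\min\{1,[u_i-1]^+\},\qquad D(u)=f(r(u)).
$$

These data satisfy the hypotheses, so there is an equilibrium $(h,u)$, and $h=f(r(u))\in[0,1]^n$. If $h_i>0$, then $u_i=1+h_i$. If $h_i=0$, then $u_i\le1$. In both cases $r_i(u)=h_i$, so $h=f(h)$. □
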